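\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\b{\boldsymbol}
\newcommand{\A}{\mathsf{A}}
\newcommand{\At}{\tilde{\mathsf{A}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[The $\ast$-Lanczos algorithm with finitely many derivatives]{The $\ast$-Lanczos algorithm with finitely many derivatives: The threshold $n-1/2$}
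\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ast$-Lanczos algorithm of Giscard and Pozza approximates the time-ordered exponential of an $N\times N$ matrix $\At(t)$ at the price of one $\ast$-inverse per step. Its theory assumes that $\At$ is infinitely differentiable. We determine how far this assumption can be weakened. Let $n\ge2$, and consider matrices on which the ordinary Lanczos process completes $n$ steps at every fixed time. If $\At$ lies in the Sobolev space $H^{n-1/2}$, then the first $n$ $\ast$-inverses exist and the resulting approximation is a locally Lipschitz function of $\At$. For $N\ge n+2$ the exponent is optimal at every smooth input: perturbations that tend to zero in the H\"older space $C^{n-1/2}$ can send the approximation to infinity, even among Schr\"odinger equations. We also construct a skew-Hermitian matrix of size $n+2$, of class $C^s$ for all $s<n-1/2$, whose $n$th Lanczos coefficient is nonzero but has no $\ast$-inverse. For separable functions that do not vanish on the diagonal, we show that $\ast$-invertibility holds above the exponent $1/2$ and can fail below it.
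\end{abstract}

\maketitle

\section{Introduction: Smoothness and the $\ast$-Lanczos Algorithm}
\subsection{Context}
Let $\At(t)$ be a complex $N\times N$ matrix defined on a compact interval, which we rescale to $I=[0,1]$. Its time-ordered exponential $\mathsf U(t',t)$ solves
$$
\partial_{t'}\mathsf U(t',t)=\At(t')\mathsf U(t',t),\qquad \mathsf U(t,t)=\mathsf{Id}.
$$
This problem needs no smoothness: by Gronwall's inequality, $\mathsf U$ depends continuously on $\At\in L^1$. Giscard and Pozza \cite{GP23} introduced a Lanczos-like algorithm that approximates $\b w^H\mathsf U\b v$, where $\b w^H\b v=1$. Each of its steps inverts a function of two times with respect to a non-commutative product $\ast$. They constructed such inverses for smooth separable functions in \cite{GP20}. In \cite{GP21} they proved that a smooth input yields smooth, invertible coefficients whenever the ordinary Lanczos process on $\At(t)$ breaks down at no time $t$. The functional-analytic theory of the product in \cite{RBG} also treats inverses of distributions with $C^\infty$ coefficients.

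Since $\mathsf U$ is insensitive to regularity, one might expect smoothness to be a convenience of the proofs. We show that it is not. The number of derivatives that the algorithm needs grows with the number of steps, and we find this number exactly. We first fix a setting in which the question makes sense.

\subsection{$\ast$-Product}\label{ProdDef}
Write $\Theta=\Theta(t'-t)$ for the Heaviside function and $\delta=\delta(t'-t)$ for the Dirac distribution. The finite sums $\tilde f(t',t)\Theta+\sum_j\tilde r_j(t')\delta^{(j)}$ with smooth coefficients form an algebra $\mathrm D$, with unit $\delta$, under the product
$$
(f_2\ast f_1)(t',t):=\int f_2(t',\tau)f_1(\tau,t)\dd\tau .
$$
An element $f$ acts on functions of one variable by $u\mapsto\int f(\cdot,\tau)u(\tau)\dd\tau$, and $\ast$ is the composition of these actions. Thus $\delta'$ acts as the derivative $\partial$, $\Theta$ as its inverse, and $a(t')\delta$ as multiplication by $a$. From now on we omit the sign $\ast$ and write $1$ for the unit. Powers and inverses of operators are $\ast$-powers and $\ast$-inverses.

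For $\sigma\in\mathbb R$, let $X^\sigma$ be the space of restrictions to $(-\infty,1)$ of the elements of $H^\sigma(\mathbb R)$ supported in $[0,\infty)$, with the quotient norm. We use the same symbol for vector-valued functions. We have $X^0=L^2(I)$ and $X^1\subset C(I)$. Smooth functions vanishing near $(-\infty,0]$ are dense in $X^\sigma$, the inclusion $X^{\sigma'}\subset X^\sigma$ is compact for $\sigma'>\sigma$, and $\Theta:X^\sigma\to X^{\sigma+1}$ is an isomorphism.

A linear map is \emph{causal} if, for each $\tau$, it preserves the property of vanishing on $(-\infty,\tau)$. By an \emph{operator} we always mean a bounded causal map between spaces $X^\sigma$, and inverses are required to be operators too. Finally, $H^s=H^s(I)$ and $C^s=C^s(I)$ are the Sobolev and H\"older spaces. In particular, $C^{n-1/2}$ consists of the functions whose derivative of order $n-1$ is $\frac12$-H\"older. Recall that $C^{s'}\subset H^s$ for $s'>s$.

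\subsection{$\ast$-Lanczos algorithm}
After a constant change of basis, we may take $\b v=\b w=\e$, the first canonical vector of $\mathbb C^N$. Put $\A:=\At(t')\Theta$. Starting from $\b v_0=\b w_0=\e$ and $\b v_{-1}=\b w_{-1}=0$, step $k\geq1$ of the algorithm reads
\begin{equation}\label{Rec}
\begin{aligned}
\alpha_{k-1}&=\b w_{k-1}^H\A\b v_{k-1},\\
\b w_k^H&=\b w_{k-1}^H\A-\alpha_{k-1}\b w_{k-1}^H-\beta_{k-1}\b w_{k-2}^H,\\
\widehat{\b v}_k&=\A\b v_{k-1}-\b v_{k-1}\alpha_{k-1}-\b v_{k-2},\\
\beta_k&=\b w_k^H\A\b v_{k-1},\qquad \b v_k=\widehat{\b v}_k\beta_k^{-1}.
\end{aligned}
\end{equation}
With $n$ inversions one obtains the tridiagonal matrix $\T=\T_{n+1}$, which has diagonal $\alpha_0,\dots,\alpha_n$, subdiagonal $\beta_1,\dots,\beta_n$, and units on the superdiagonal. We index its rows and columns from $0$ to $n$, and let $\eps_n$ be the last canonical vector of $\mathbb C^{n+1}$. The approximation of $\e^T\mathsf U\e$ is
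$$
\tilde u_n(t',t)\,\Theta(t'-t):=\Theta R_0,\qquad R_0:=\big((1-\T)^{-1}\big)_{00}.
$$
The entry $R_0$ is the continued fraction \cite{Giscard2015,GP23} given by
\begin{equation}\label{CF}
R_n=(1-\alpha_n)^{-1},\qquad R_k=(1-\alpha_k-R_{k+1}\beta_{k+1})^{-1}\quad(0\le k<n).
\end{equation}
Let $\V_L$ have columns $\b v_0,\dots,\b v_n$, and let $\W_L$ have rows $\b w_0^H,\dots,\b w_n^H$.

\begin{theorem}[\cite{GP23}]\label{MMP}
If $\At$ is smooth and $\beta_1,\dots,\beta_n$ are invertible in $\mathrm D$, then $\W_L\V_L=1$, $\W_L\A\V_L=\T$, and
\begin{equation}\label{Moments}
\e^T\A^j\e=(\T^j)_{00},\qquad 0\le j\le 2n+1 .
\end{equation}
\end{theorem}

The recurrences \eqref{Rec} can be written as
\begin{equation}\label{MatRec}
\A\V_L=\V_L\T+\widehat{\b v}_{n+1}\eps_n^T,\qquad \W_L\A=\T\W_L+\eps_n\b w_{n+1}^H .
\end{equation}
Together with the theorem, they give for $0\le j<k\le n+1$
\begin{equation}\label{Orth}
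\b w_k^H\A^j\e=0=\e^T\A^j\widehat{\b v}_k,\qquad
\b w_k^H\A^k\e=\beta_k\cdots\beta_1,\qquad \e^T\A^k\widehat{\b v}_k=\beta_k .
\end{equation}

Running \eqref{Rec} on the matrix $\At(t)$, for fixed $t$ and with ordinary products, is the ordinary Lanczos process. We mark its outputs with a circle, as in $\beta_k^\circ(t)$. They obey the same identities, so that
\begin{equation}\label{Hankel}
\det\big[\e^T\At(t)^{i+j}\e\big]_{i,j=0}^{k}=\prod_{l=1}^k\beta_1^\circ(t)\cdots\beta_l^\circ(t).
\end{equation}
We call a continuous matrix $\At$ \emph{$n$-admissible} if $\beta_1^\circ,\dots,\beta_n^\circ$ vanish nowhere on $I$. This is the hypothesis of \cite{GP21}, restricted to $n$ steps. It is open in the uniform norm, and it rules out the classical cause of breakdown.

For $n\geq2$ and $n$-admissible matrices, we prove three results.
\begin{enumerate}
\item If $\At\in H^{n-1/2}$, then $\beta_1,\dots,\beta_n$ are invertible, the moments match, and $\tilde u_n$ is a locally Lipschitz function of $\At$ (Theorem~\ref{Positive}).
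\item There is a skew-Hermitian $\At$ of size $n+2$, lying in $C^s$ for every $s<n-\frac12$, for which $\beta_n$ is nonzero but not injective (Theorem~\ref{Breakdown}).
\item If $N\ge n+2$, then $\tilde u_n(1,0)$ is unbounded on every $C^{n-1/2}$-neighborhood of every smooth $\At$. This remains so among smooth skew-Hermitian matrices, for which $|\e^T\mathsf U\e|\le1$ (Theorem~\ref{Blowup}).
\end{enumerate}

We know of no earlier lower bound on the regularity required by the algorithm. The ideas behind the proofs do have precedents. The exponent $1/2$ that governs a single inversion is that of Young's integral \cite{Young} and of differential equations driven by rough signals \cite{Lyons,Davie}. It is known that small, fast oscillations can leave an extra term in the limit of a differential equation \cite{KJ}, and the term found in \S\ref{Stability} is a higher-order analogue of the area in \cite{Lyons}. Destroying uniqueness by accelerating oscillations is in the spirit of Pli\'s's examples \cite{Plis}.

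In \S\ref{InvSep} we treat separable functions, where the mechanism is easiest to see. The first two results are proved in \S\ref{InvLan} and \S\ref{InvFail}, and the third occupies \S\ref{Stability}.

\section{Existence and failure of $\ast$-inverses at finite regularity}
For $s>1/2$ the space $H^s(\mathbb R)$ is an algebra. Duality and interpolation then give
\begin{equation}\label{Mult}
\|au\|_{X^\sigma}\le C\|a\|_{H^s}\|u\|_{X^\sigma},\qquad |\sigma|\le s,\quad s>\tfrac12 .
\end{equation}
By density, the product does not depend on how $a$ is extended outside $I$.

The Fourier multiplier $\Lambda^\sigma:=(1+\partial)^\sigma$ is the convolution with a distribution supported in $[0,\infty)$. It is therefore a causal isomorphism $X^\sigma\to L^2(I)$, with causal inverse $\Lambda^{-\sigma}$. We say that an operator $F:X^\sigma\to X^{\sigma'}$ has \emph{symbol} $p\in C(I)$ if $\Lambda^{\sigma'}F\Lambda^{-\sigma}-p$ is compact on $L^2(I)$. The symbol is unique, and symbols add and multiply under sums and compositions. For matrices of operators we take symbols entry by entry.

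\begin{lemma}\label{Symbol}
\textup{(i)} The operator $\Theta:X^\sigma\to X^{\sigma+1}$ and its inverse have symbol $1$. Under the conditions of \eqref{Mult}, multiplication by $a$ on $X^\sigma$ has symbol $a$.

\textup{(ii)} A square matrix of operators whose symbol $p(t)$ is invertible for all $t\in I$ has a causal inverse, with symbol $p^{-1}$.
\end{lemma}

\begin{proof}
(i) The first claim follows from $\partial=\Lambda-1$. If $a$ is smooth, $\Lambda^\sigma a\Lambda^{-\sigma}-a$ is a pseudodifferential operator of order $-1$, hence compact on $L^2(I)$. The general case follows by density and \eqref{Mult}.

(ii) It suffices to treat $1+F$ with $F$ compact and causal on $L^2(I)$. This is a case of Ringrose's theorem \cite{Ringrose}, and the argument is short. Suppose $u=-Fu\ne0$. Let $\tau$ be the first point of the support of $u$, and let $\chi_h$ be the indicator function of $[\tau,\tau+h]$. Causality gives $\chi_hu=-\chi_hF\chi_hu$, while compactness gives $\|\chi_hF\|\to0$ as $h\to0$. Thus $\chi_hu=0$ for small $h$, a contradiction. By the Fredholm alternative, $1+F$ is bijective. Its injectivity on each $L^2(0,\tau)$ shows that the inverse is causal, and $(1+F)^{-1}-1=-F(1+F)^{-1}$ is compact.
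\end{proof}

Both counterexamples of this section use the same function. Fix $n\ge1$, and put $m:=2n-1$ and $\tau:=t-\frac12$. Let $g:=0$ for $\tau\le0$, and
\begin{equation}\label{Chirp}
g:=\tau^{-m}\omega^{-m/2}e^{\ii\varphi},\qquad \varphi'=\omega:=\exp(\tau^{-1/2}),\qquad\text{for }\tau>0 .
\end{equation}
Call a function of $\tau>0$ \emph{negligible} if it is a finite linear combination of terms $\tau^a\omega^{-q}$ with $a\in\mathbb R$ and $q\ge1$. Derivatives of negligible functions are negligible.

\begin{lemma}\label{ChirpLemma}
The function $g$ belongs to $C^s$ for every $s<n-\frac12$. The functions $g\,\bar g^{(l)}$ for $0\le l<m$, and $g\,\bar g^{(m)}-(-\ii)^m\tau^{-2m}$, are negligible.
\end{lemma}

\begin{proof}
By induction, $\bar g^{(l)}/\bar g$ is a polynomial in $\omega$ with leading term $(-\ii\omega)^l$, whose coefficients are polynomials in $\tau^{-1/2}$. Since $|g|^2=\tau^{-2m}\omega^{-m}$, the second claim follows. We also get $|g^{(l)}|\le C\omega^{l-m/2+\eta}$ for any fixed $\eta\in(0,\frac12)$, so $g\in C^{n-1}$. Given a small $h>0$, we have $|g^{(n-1)}|\le Ch^{1/2-\eta}$ where $\omega\ge1/h$, and $|g^{(n)}|\le Ch^{-1/2-\eta}$ where $\omega\le1/h$. Hence $g^{(n-1)}$ varies by $O(h^{1/2-\eta})$ on any interval of length $h$.
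\end{proof}

\subsection{$\ast$-inverses of separable functions}\label{InvSep}
The construction of \cite{GP20} differentiates a separable function as many times as it has terms. When the function does not vanish on the diagonal, slightly more than half a derivative is enough.

\begin{proposition}\label{Separable}
Let $\tilde f(t',t)=\sum_{i=1}^k a_i(t')b_i(t)$ with $a_i,b_i\in H^s$ and $s>\frac12$. If $\tilde f(t,t)\neq0$ for all $t\in I$, then $f=\tilde f(t',t)\Theta$ is an invertible operator $X^{-1/2}\to X^{1/2}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{Symbol}(i), the operator $f=\sum_ia_i\Theta b_i$ has symbol $\tilde f(t,t)$. Now apply Lemma~\ref{Symbol}(ii).
\end{proof}

\begin{example}\label{TwoTerms}
The exponent $1/2$ cannot be lowered, even with two terms. Take $g$ from \eqref{Chirp} with $n=1$, and set
$$
\tilde f(t',t):=1-\ii\,\bar g(t')g(t).
$$
The factors lie in $C^s$ for all $s<\frac12$, and $|\tilde f(t,t)|\ge1$. For $\tau>0$, let $y$ be a nonzero solution of $y'=\ii g(\bar gy)'$. By Lemma~\ref{ChirpLemma} this equation reads $(1-\ii|g|^2)y'=(\tau^{-2}+c)y$, with $c$ and $|g|^2$ negligible. Hence $y$ is asymptotic to a nonzero multiple of $e^{-1/\tau}$ as $\tau\to0^+$, and each of its derivatives is $O(e^{-1/(2\tau)})$. Each derivative of $g$ is bounded by a power of $\omega$. Extended by zero to $\tau\le0$, the functions $y$, $\bar gy$ and $u:=\ii(\bar gy)'$ are therefore smooth. We have $gu=y'\ne0$, and yet
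$$
fu=\Theta u-\ii\bar g\,\Theta(gu)=\ii\bar gy-\ii\bar gy=0 .
$$
So $f$ has no left inverse. Note that $f\Theta$ is the coefficient $\beta_1$ of any $3\times3$ matrix with first row $(0,1,-\ii\bar g)$ and first column $(0,1,g)^T$.
\end{example}

\subsection{$\ast$-inverses of the Lanczos coefficients}\label{InvLan}
For $\At\in H^s$, the objects built at step $k$ act on the range of Sobolev indices
$$
J_k:=[\,2k-1-s,\ s\,].
$$
Each step shortens this range by two, and $J_n$ is nonempty exactly when $s\ge n-\frac12$.

\begin{theorem}\label{Positive}
Let $n\ge1$, $s\ge n-\frac12$ and $s>\frac12$. Let $\At\in H^s$ be $n$-admissible.
\begin{enumerate}
\item[(i)] For $1\le k\le n$ and $\sigma\in J_k$, the recurrences \eqref{Rec} define operators
$$
\b v_k:X^\sigma\to X^{\sigma-k},\qquad \b w_k^H:X^{\sigma-k}\to X^\sigma,\qquad \beta_k:X^{\sigma-2}\to X^\sigma .
$$
Their symbols are $\b v_k^\circ$, $(\b w_k^\circ)^H$ and $\beta_k^\circ$, and $\beta_k$ is invertible.
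\item[(ii)] The coefficients $\alpha_0,\dots,\alpha_n$ and $\beta_1,\dots,\beta_{n+1}$ act on $X^s$, and the identities \eqref{Moments} and \eqref{Orth} hold on that space.
\item[(iii)] The approximation $\tilde u_n$ is a continuous function on $\{0\le t\le t'\le1\}$.
\end{enumerate}
All these operators, in the operator norm, and $\tilde u_n$, in the uniform norm, are locally Lipschitz functions of $\At\in H^s$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{Symbol}, $\A:X^{\rho-1}\to X^\rho$ has symbol $\At$ whenever $|\rho|\le s$. We use induction on $k$, the claims on $\b v_0$ and $\b w_0$ being trivial.

Let $\sigma\in J_k$. Then $\sigma$, $\sigma-1$ and $\sigma-2$ lie in $J_{k-1}\subset J_{k-2}$, while $\sigma-k$ and $\sigma-k+1$ lie in $[-s,s]$. Hence $\A$ acts as
$$
X^{\sigma-k-1}\longrightarrow X^{\sigma-k}\longrightarrow X^{\sigma-k+1},
$$
and $\alpha_{k-1}=\b w_{k-1}^H\A\b v_{k-1}$ acts as $X^{\sigma-2}\to X^{\sigma-1}\to X^\sigma$. It follows that each of the three terms defining $\b w_k^H$ maps $X^{\sigma-k}$ to $X^\sigma$. Each of the three terms defining $\widehat{\b v}_k$ maps $X^{\sigma-2}$ to $X^{\sigma-k}$, and $\beta_k$ maps $X^{\sigma-2}$ to $X^\sigma$. The symbols of these operators obey the ordinary Lanczos recurrences. In particular $\beta_k$ has the nowhere vanishing symbol $\beta_k^\circ$, so it is invertible by Lemma~\ref{Symbol}. This gives the claim on $\b v_k$. The operators obtained for different $\sigma$ agree on their common domains.

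(ii) For $\rho\in J_0$, put $\rho':=\min(\rho+1,s)$ and factor $\A$ as $X^\rho\subset X^{\rho'-1}\to X^{\rho'}\subset X^\rho$. One of the two inclusions is compact, so $\A$ is compact on $X^\rho$. By (i), $\alpha_k$ is then compact on $X^\sigma$ for all $\sigma\in J_k$ and $k\le n$. For $k\leq n$, $\beta_k$ acts on $X^s\subset X^{s-2}$. The recurrences further define $\b w_{n+1}^H:X^{s-n}\to X^s$, $\widehat{\b v}_{n+1}:X^s\to X^{s-n}$, and $\beta_{n+1}$ on $X^s$. We return to the identities below.

(iii) For $k<n$ and $\rho\in J_k$, the index $\sigma:=\min(\rho+2,s)$ lies in $J_{k+1}$. If $R_{k+1}$ acts on $X^\sigma$, then $R_{k+1}\beta_{k+1}$ factors as $X^\rho\subset X^{\sigma-2}\to X^\sigma\subset X^\rho$ and is compact. By Lemma~\ref{Symbol} and downward induction, \eqref{CF} therefore defines $R_k$ on $X^\rho$ for every $\rho\in J_k$. Since $\frac12\in J_1$, the operator $R_0-1=R_0(\alpha_0+R_1\beta_1)$ maps $X^{-1}$ to $X^0$. The Dirac mass $\delta_t\in X^{-1}$ depends continuously on $t$, and $X^1\subset C(I)$. Hence
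\begin{equation}\label{Kernel}
\tilde u_n(t',t)=1+\big(\Theta(R_0-1)\delta_t\big)(t')
\end{equation}
is continuous.

Every operator above is obtained from $\At$ by finitely many bounded linear maps, compositions and inversions. This proves the Lipschitz statement. For smooth $\At$, the inverses lie in $\mathrm D$ by Remark~\ref{Smooth} below, so \eqref{Moments} and \eqref{Orth} hold. They extend to $\At\in H^s$ by density and continuity.
\end{proof}

\begin{remark}\label{Smooth}
Suppose that $F\in\mathrm D$ maps $X^0$ to $X^q$ with symbol $p$, where $q\geq0$ is an integer. Then $\partial^qF\in\mathrm D$ is bounded on $L^2$, so that $F=\Theta^q(p\,\delta+\tilde h\Theta)$ with $\tilde h$ smooth. For $q\ge1$ this gives $F=\tilde F(t',t)\Theta$ with
\begin{equation}\label{Leading}
\tilde F(t',t)=p(t)\frac{(t'-t)^{q-1}}{(q-1)!}+O\big((t'-t)^q\big).
\end{equation}
If $p$ has no zero, the Neumann series of the Volterra kernel $\tilde h/p$ shows that $F^{-1}\in\mathrm D$. When the coefficients are real analytic, this series converges on $\Omega\times\Omega$ for a convex complex neighborhood $\Omega$ of $I$. By induction, for a smooth $n$-admissible $\At$ all the objects in \eqref{Rec} and \eqref{CF} lie in $\mathrm D$, as in \cite{GP21}. Their coefficients are real analytic if $\At$ is.
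\end{remark}

\subsection{A breakdown below the threshold}\label{InvFail}
Let $n\ge2$. If $\At\in H^{n-1}$ is $n$-admissible, Theorem~\ref{Positive} applies with $n-1$ steps. It provides $\beta_1^{-1},\dots,\beta_{n-1}^{-1}$, and it defines $\beta_n$ on $X^{n-1}$. The next inversion can fail.

\begin{theorem}\label{Breakdown}
Let $n\ge2$, let $g$ be given by \eqref{Chirp}, and set
$$
\At:=\begin{bmatrix}0&-\b b^H\\ \b b&\ii\mathsf B\end{bmatrix},\qquad
\b b:=(1,\dots,1,g)^T\in\mathbb C^{n+1},\qquad \mathsf B:=\operatorname{diag}(1,2,\dots,n+1).
$$
This skew-Hermitian matrix is $n$-admissible, is smooth except at $t=\frac12$, and lies in $C^s$ for all $s<n-\frac12$. Its coefficients $\beta_1,\dots,\beta_{n-1}$ are invertible. The coefficient $\beta_n$ is nonzero but annihilates a nonzero function of $X^{n-1}$, and so has no $\ast$-inverse.
\end{theorem}

\begin{proof}
Whatever the value of $g$, the vectors $\b b,\mathsf B\b b,\dots,\mathsf B^{n-1}\b b$ are independent, because their first $n$ components form a Vandermonde matrix. Hence $\e,\At\e,\dots,\At^n\e$ are independent. For $k\le n$, the determinant \eqref{Hankel} is a Gram determinant of these vectors up to sign, so $\At$ is $n$-admissible. Its regularity is given by Lemma~\ref{ChirpLemma}, and $\beta_1,\dots,\beta_{n-1}$ are invertible by Theorem~\ref{Positive}. On $[0,\frac12]$ the matrix is constant and $\beta_n$ is invertible, so $\beta_n\ne0$.

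Suppose that we have smooth functions $u_0,\dots,u_{n-1}$, vanishing for $t\le\frac12$ and not all zero, such that
\begin{equation}\label{Null}
\b z:=\sum_{j=0}^{n-1}(\mathsf B\Theta)^j\b b\,u_j\quad\text{satisfies}\quad \b b^H\Theta(\mathsf B\Theta)^i\b z=0,\qquad 0\le i<n .
\end{equation}
Put $\b Z:=(0,\b z)^T$. Then $\A^i\b Z=(0,(\ii\mathsf B\Theta)^i\b z)^T$ for $i\le n$. Each $\b w_k^H$ is a left combination of $\e^T,\dots,\e^T\A^k$, so $\b w_k^H\b Z=0$ for $k\le n$.

On the other hand, the columns $\b Y_j:=(0,(\ii\mathsf B\Theta)^j\b b\,\Theta)^T$ satisfy $\b Y_0=\A\e$ and $\b Y_{j+1}=\A\b Y_j-\e\,\e^T\A\b Y_j$. Thus $\b Y_j-\A^{j+1}\e$ is a right combination of $\e,\dots,\A^j\e$, with coefficients acting on $X^{n-1}$. We also have $\b Z=\sum_j\ii^{-j}\b Y_ju_j'$. If $j$ is the largest index with $u_j\ne0$, then \eqref{Orth} gives
$$
0=\b w_{j+1}^H\b Z=\ii^{-j}\beta_{j+1}\cdots\beta_1u_j' .
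$$
Since $u_j'\neq0$ and $\beta_1,\dots,\beta_{n-1}$ are injective, we must have $j=n-1$. Hence $\beta_n$ annihilates the nonzero function $\beta_{n-1}\cdots\beta_1u_{n-1}'$.

It remains to solve \eqref{Null}. Put $\lambda:=n+1$, and let $\mathsf M$ be the positive definite matrix with entries $\mathsf M_{ij}=\sum_{l=1}^nl^{i+j}$, $0\le i,j<n$. Write the last component of $\b z$ as $y^{(n)}$. Then \eqref{Null} becomes
$$
\sum_j\mathsf M_{ij}\Theta^{i+j+1}u_j+\lambda^i\bar g\,y^{(n-1-i)}=0\quad(0\le i<n),\qquad y^{(n)}=\sum_j\lambda^j\Theta^j(gu_j).
$$
The first $n$ equations are solved by
\begin{equation}\label{Controls}
u_j:=-\sum_i(\mathsf M^{-1})_{ji}\,\lambda^i\,\partial^{i+j+1}\big(\bar g\,y^{(n-1-i)}\big).
\end{equation}
After $n-1$ differentiations, the last one becomes an equation of order $m=2n-1$,
\begin{equation}\label{ODE}
y^{(m)}+\sum_{i,j}(\mathsf M^{-1})_{ji}\,\lambda^{i+j}\,\partial^{n-1-j}\Big(g\,\partial^{i+j+1}\big(\bar g\,y^{(n-1-i)}\big)\Big)=0 .
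\end{equation}
Its leading coefficient is $1+|g|^2\sum_{i,j}(\mathsf M^{-1})_{ji}\lambda^{i+j}\ge1$, so it is regular for $\tau=t-\frac12>0$.

Expand the inner derivatives by Leibniz's rule. The product $g\,\bar g^{(m)}$ occurs only for $i=j=n-1$, where it multiplies $y$ and is not differentiated further. By Lemma~\ref{ChirpLemma}, equation \eqref{ODE} thus has the form
$$
y^{(m)}+c\,\tau^{-2m}y+\sum_{l=0}^mc_l\,y^{(l)}=0,\qquad c:=(-\ii)^m\lambda^{2n-2}(\mathsf M^{-1})_{n-1,n-1}\ne0,
$$
with every $c_l$ negligible. Set $x:=1/\tau$ and $y=\tau^{m-1}Y(x)$. As $m$ is odd, $y^{(m)}=-\tau^{-m-1}Y^{(m)}(x)$. For large $x$ we obtain
$$
Y^{(m)}=c\,Y+\sum_{l<m}d_l(x)Y^{(l)},\qquad d_l(x)=O\big(e^{-\sqrt x/2}\big).
$$
This is an integrable perturbation of an equation with constant coefficients and simple characteristic roots. By Levinson's theorem \cite[Ch.~3, Thm.~8.1]{CL}, for each root $\mu$ of $\mu^m=c$ there is a solution with $Y^{(l)}=(\mu^l+o(1))e^{\mu x}$ for $l<m$. Since $m\ge3$, we can choose $\operatorname{Re}\mu<0$.

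Differentiating the equation shows that every derivative of $y$ is then $O(e^{-a/\tau})$, for some $a>0$. Every derivative of $g$ is bounded by a power of $\omega=\exp(\tau^{-1/2})$. Hence $y$ and all the products in \eqref{Controls} and \eqref{ODE} extend by zero to smooth functions on $I$, and \eqref{Null} holds. The $u_j$ are not all zero, since otherwise $y^{(n)}$ and hence $y$ would vanish.
\end{proof}

\begin{remark}
Inverses in \cite{GP20} are only required to exist almost everywhere. This does not remove the obstruction. Take a Cantor set $S\subset I$ of positive measure. Replace $g$ by a sum of translates of it, one in each gap of $S$, each cut off smoothly shortly after its singular time. By the estimates in Lemma~\ref{ChirpLemma}, a cut-off copy tends to zero in every $C^s$, $s<n-\frac12$, as its support shrinks. So the sum can be kept in all these spaces. In each gap, the proof above yields a nonzero function annihilated by $\beta_n$ on a short interval starting at the singular time. Every neighborhood of a point of $S$ contains a gap, so $\beta_n$ has no causal left inverse on any such neighborhood.
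\end{remark}

\section{Relation to the stability of the $\ast$-Lanczos approximation}\label{Stability}
Theorem~\ref{Breakdown} concerns one matrix and an intermediate quantity. One could still hope that the lost derivatives cancel in the continued fraction \eqref{CF}. They do when $N=n+1$, since the approximation is then exact \cite{GP23}. For $n\ge2$ and larger $N$, there is no smooth admissible input near which they cancel.

\begin{theorem}\label{Blowup}
Let $n\ge2$ and $N\ge n+2$, and let $\At$ be smooth and $n$-admissible. There are smooth $n$-admissible matrices $\At_k$ such that
$$
\|\At_k-\At\|_{C^{n-1/2}}\to0\qquad\text{and}\qquad\big|\tilde u_n[\At_k](1,0)\big|\to\infty .
$$
If $\At$ is skew-Hermitian, the $\At_k$ can be chosen skew-Hermitian.
\end{theorem}

Together with Theorem~\ref{Positive} and the inclusions $C^{s'}\subset H^s$ for $s'>s$, this settles both scales, endpoints included.

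\begin{corollary}
Let $n\ge2$, $N\ge n+2$ and $s\geq0$. Consider the map $\At\mapsto\tilde u_n$ from smooth $n$-admissible matrices to continuous functions with the uniform norm. It is continuous for the $H^s$ norm if and only if $s\ge n-\frac12$, and for the $C^s$ norm if and only if $s>n-\frac12$. The same holds for its restriction to skew-Hermitian matrices.
\end{corollary}

To prove the theorem, we add an oscillation that vanishes in $C^{n-1/2}$ but keeps a size of order $\sqrt\kappa$ in $H^{n-1/2}$. The approximations converge to a limit $\Phi(\kappa)$. We show that $\Phi$ is a nonconstant entire function of order less than $1/2$, and such a function is unbounded on the positive axis. Throughout this section,
$$
s:=n-\tfrac12\ge\tfrac32,\qquad m:=2n-1=2s .
$$

\subsection{Galerkin form of the approximation}
Let $\At$ be smooth and $n$-admissible. Let $\V$ have columns $\A^j\e$ and $\W$ have rows $\e^T\A^i$, for $0\le i,j\le n$. We view them as operators
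$$
\mathcal X:=\bigoplus_{j=0}^nX^{-1/2-j}\ \xrightarrow{\ \V\ }\ X^{-1/2}\ \xrightarrow{\ \W\ }\ \mathcal Y:=\bigoplus_{i=0}^nX^{i-1/2}.
$$
Since $\A$ is compact on $X^{-1/2}$, the symbol of $\mathsf P:=\W(1-\A)\V$ is the Hankel matrix in \eqref{Hankel} with $k=n$. Hence $\mathsf P$ is invertible, and $(\mathsf P^{-1})_{nn}$ has symbol $\gamma:=1/(\beta_1^\circ\cdots\beta_n^\circ)$. Consequently,
\begin{equation}\label{Corner}
\Theta(\mathsf P^{-1})_{nn}-\gamma\,\partial^m:\ X^s\to X^{-s}\quad\text{is compact.}
\end{equation}
As $\At$ is smooth, all Sobolev indices here may also be shifted by a common amount.

By \eqref{Rec}, $\V_L$ is obtained from $\V$ by an invertible triangular factor on the right, and $\W_L$ from $\W$ by one on the left. Theorem~\ref{MMP} therefore gives
\begin{equation}\label{Galerkin}
\mathsf G:=\V\mathsf P^{-1}\W=\V_L(1-\T)^{-1}\W_L,\qquad R_0=\e^T\mathsf G\e .
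\end{equation}
We have $\mathsf G(1-\A)\e=\e$, and $\A\e\,\delta_0$ is the function $\At\e\in X^0$. Hence $\mathsf G\e\,\delta_0=\e\,\delta_0+\b z_0$, where $\b z_0:=\mathsf G\At\e$. This $\b z_0$ is the unique element of $\V\mathcal X$ whose residual
$$
\b r_0:=(1-\A)\b z_0-\At\e
$$
satisfies $\W\b r_0=0$. In particular $\e^T\b r_0=0$, and \eqref{Kernel} becomes
\begin{equation}\label{Output}
\tilde u_n(1,0)=\mathcal L(\b z_0),\qquad\mathcal L(\b z):=1+\int_0^1\e^T\big(\At\e+\A\b z\big)\dd t .
\end{equation}
The affine functional $\mathcal L$ is continuous on $X^{-1/2}$. We shall also need
$$
\Pi:=1-\mathsf G(1-\A),\qquad\Gamma:=\Theta\A^{n-1}(1-\A)\Pi\A^{n-1},\qquad\b x_0:=\Theta\A^{n-1}\b r_0 .
$$
The operator $\Pi$ preserves every $X^\sigma$, and $\Gamma$ maps $X^\sigma$ to $X^{\sigma+m}$.

\subsection{The limit under fast oscillations}
For $k\geq1$, define
$$
\phi_k(t):=k^{-1/2}\sum_{l=k+1}^{2k}2^{-ls}\exp(\ii2^lt).
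$$
By Parseval's identity on $[0,2\pi]$, this sequence is bounded in $H^s$. Since
$$
\sum_{l\geq0}2^{-l/2}\min(2,2^lh)\le Ch^{1/2},
$$
we also have $\|\phi_k\|_{C^s}=O(k^{-1/2})$. In particular $\phi_k\wto0$ weakly in $H^s$.

\begin{lemma}\label{Osc}
Let $f_k$ stand for $\phi_k$ or $\bar\phi_k$, multiplied by a fixed smooth function.
\begin{enumerate}
\item[(i)] If $|\sigma|<s$, multiplication by $f_k$ tends to zero in norm on $X^\sigma$. On $X^{\pm s}$ it is uniformly bounded, and $f_ky\wto0$ for each fixed $y$.
\item[(ii)] If $x_k\wto0$ in $X^s$, then $f_kx_k\to0$ in $X^s$.
\item[(iii)] If $y_k$ is bounded in $X^{-s}$, then $f_ky_k$ has a subsequence converging in $X^{-s}$.
\item[(iv)] For $x\in X^s$, we have $\phi_k\,\partial^m(\bar\phi_kx)\wto(-\ii)^mx$ in $X^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{Mult}, because $f_k\wto0$ in $H^s$ and $f_k\to0$ in $H^{s'}$ for $s'<s$.

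For (ii) and (iii), we apply bounded linear extension maps and work on $\mathbb R$, with $f_k$ supported in a fixed compact set. Weakly null sequences in $H^s(\mathbb R)$ tend to zero locally uniformly. After multiplying $x_k$ by a fixed cutoff, (ii) follows from the product estimate \cite{KP}
$$
\|fx\|_{H^s}\le C\big(\|f\|_{H^s}\|x\|_\infty+\|f\|_\infty\|x\|_{H^s}\big).
$$
For (iii), pass to a subsequence with $f_ky_k\wto\zeta$. Choose unit vectors $x_k\in H^s(\mathbb R)$ on which $f_ky_k-\zeta$ attains its norm, and pass to a further subsequence with $x_k\wto x$. In terms of the bilinear pairing,
$$
\|f_ky_k-\zeta\|_{H^{-s}}=\langle f_ky_k-\zeta,x\rangle-\langle\zeta,x_k-x\rangle+\langle y_k,f_k(x_k-x)\rangle .
$$
All three terms tend to zero, the last one by the argument for (ii).

The maps in (iv) are uniformly bounded from $X^s$ to $X^{-s}$. So it suffices to prove convergence in the sense of distributions for smooth $x$. By Leibniz's rule, we must compute the limit of $\int\psi\,\phi_k\bar\phi_k^{(q)}\dd t$ for a test function $\psi$ and $q\le m$. The terms with distinct frequencies $2^l\ne2^{l'}$ are $O(2^{-M\max(l,l')})$ for every $M$, so their sum tends to zero. The remaining terms add up to
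$$
(-\ii)^q\,k^{-1}\sum_{l=k+1}^{2k}2^{l(q-m)}\int\psi\dd t .
$$
This tends to zero for $q<m$ and equals $(-\ii)^m\int\psi\dd t$ for $q=m$.
\end{proof}

\begin{proposition}\label{Limit}
Let $n\geq2$, let $\At$ be smooth and $n$-admissible, and let $\b\chi:I\to\mathbb C^N$ be smooth with $\e^T\b\chi=0$. For $\kappa>0$, put
$$
\At_k:=\At+\sqrt\kappa\,\big(\phi_k\,\b\chi\e^T-\bar\phi_k\,\e\b\chi^H\big),\qquad\K:=(-\ii)^m\gamma\,\b\chi\b\chi^H .
$$
Then $\At_k\to\At$ in $C^{n-1/2}$, and $\tilde u_n[\At_k](1,0)$ converges to
\begin{equation}\label{Phi}
\Phi(\kappa):=\mathcal L\Big(\b z_0+\kappa\,\Pi\A^{n-1}\K\,(1-\kappa\Gamma\K)^{-1}\b x_0\Big).
\end{equation}
\end{proposition}

\begin{proof}
The operator $\Gamma\K$ is compact on every $X^\sigma$, so $1-\kappa\Gamma\K$ is invertible by Lemma~\ref{Symbol}. The convergence of $\At_k$ was shown above, and it implies that $\At_k$ is $n$-admissible for large $k$. Let $\A_k,\V_k,\W_k$ be the operators associated with $\At_k$. The perturbations of the first column and of the first row are
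$$
\b p_k:=\sqrt\kappa\,\phi_k\b\chi,\qquad\b q_k:=-\sqrt\kappa\,\bar\phi_k\b\chi^H .
$$
Inside $\V_k$ and $\W_k$, all multiplications by $\At_k$ but two take place on spaces $X^\sigma$ with $|\sigma|<s$. The exceptions are the rightmost one in $\A_k^n\e$, which acts on $X^{-s}$, and the leftmost one in $\e^T\A_k^n$, which acts on $X^s$. By Lemma~\ref{Osc}(i) we have, in operator norm, $\A_k\to\A$ on $X^{-1/2}$ and
\begin{equation}\label{VW}
\V_k=\V+\A^{n-1}\b p_k\Theta\,\eps_n^T+o(1),\qquad\W_k=\W+\eps_n\,\b q_k\Theta\A^{n-1}+o(1).
\end{equation}

We do not yet know that the Galerkin solutions for $\At_k$ are bounded, so we normalize them. Choose $\theta_k>0$ and $\b a_k\in\mathcal X$ with $\theta_k+\|\b a_k\|=1$ such that
$$
\b z_k:=\V_k\b a_k,\qquad\b r_k:=(1-\A_k)\b z_k-\theta_k\At_k\e,\qquad\W_k\b r_k=0 .
$$
By Lemma~\ref{Osc}(iii), any subsequence has a further subsequence along which
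$$
\theta_k\to\theta,\qquad\b a_k\wto\b a,\qquad\b p_k\Theta\,\eps_n^T\b a_k\to\b\zeta\ \text{ in the norm of }X^{-s}.
$$
Set
$$
\b z:=\V\b a+\A^{n-1}\b\zeta,\qquad\b r:=(1-\A)\b z-\theta\At\e,\qquad\b x:=\Theta\A^{n-1}\b r\in X^s .
$$
By \eqref{VW}, $\b z_k\wto\b z$ and $\b r_k=\b r+(1-\A)\V(\b a_k-\b a)+o(1)$. In particular $\Theta\A^{n-1}\b r_k\wto\b x$ in $X^s$. Lemma~\ref{Osc}(ii) now turns $\W_k\b r_k=0$ into
$$
\W\b r+\mathsf P(\b a_k-\b a)+\eps_n\,\b q_k\b x=o(1)\quad\text{in }\mathcal Y .
$$
Taking weak limits gives $\W\b r=0$, and therefore
\begin{equation}\label{Corrector}
\b a_k=\b a-\mathsf P^{-1}\eps_n\,\b q_k\b x+o(1)\quad\text{in }\mathcal X .
\end{equation}

Insert \eqref{Corrector} into the definition of $\b\zeta$. The term $\b p_k\Theta\,\eps_n^T\b a$ tends weakly to zero. Since $\b q_k\b x\wto0$ in $X^s$, \eqref{Corner} allows us to replace $\Theta(\mathsf P^{-1})_{nn}$ by $\gamma\partial^m$ in the other term. By Lemma~\ref{Osc}(iv), we obtain the weak limit
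$$
\b\zeta=\lim_k\ \kappa\,\gamma\,\b\chi\,\phi_k\,\partial^m\big(\bar\phi_k\,\b\chi^H\b x\big)=\kappa\K\b x .
$$
Solving $\W\b r=0$ for $\b a$ gives $\b z=\theta\b z_0+\Pi\A^{n-1}\b\zeta$, and hence $\b x=\theta\b x_0+\Gamma\b\zeta$. Thus
$$
\b x=\theta\,(1-\kappa\Gamma\K)^{-1}\b x_0 .
$$

Suppose that $\theta=0$. Then $\b x=0$, $\b\zeta=0$ and $\mathsf P\b a=\W\b r=0$. By \eqref{Corrector}, $\b a_k\to0$ in norm, which contradicts the normalization. So $\theta>0$, and the Galerkin solutions $\b z_k/\theta_k$ converge weakly to the argument of $\mathcal L$ in \eqref{Phi}. This limit does not depend on the subsequence. Since $\At_k\to\At$ uniformly, formula \eqref{Output} for $\At_k$ passes to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{Blowup}}
\emph{Reduction.} By a diagonal argument, we may replace $\At$ by smooth matrices arbitrarily close to it in $C^{n-1/2}$, provided that skew-Hermitian matrices remain so. We may thus assume that $\At$ is a polynomial. We may also assume that
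\begin{equation}\label{Generic}
\beta_{n+1}^\circ(0)\ne0,\qquad\beta_{n+1}^\circ(1)\ne0 .
\end{equation}
Indeed, let $\mathsf S$ be a constant skew-Hermitian tridiagonal matrix with nonzero subdiagonal entries. For fixed $t$, the determinant \eqref{Hankel} of $\At+\eta\mathsf S$ with $k=n+1$ is a polynomial in $\eta$. Its leading coefficient is the corresponding determinant of $\mathsf S$, which is nonzero because $N\ge n+2$. So \eqref{Generic} holds for $\At+\eta\mathsf S$ for all small $\eta>0$.

The perturbations in Proposition~\ref{Limit} are skew-Hermitian. It therefore suffices to find $\b\chi$ for which $\Phi$ is unbounded on $(0,\infty)$.

\smallskip
\emph{Growth of $\Phi$.} By Lemma~\ref{Symbol}, $1-\kappa\Gamma\K$ is invertible for all $\kappa\in\mathbb C$, so $\Phi$ is entire. Write $\Gamma\K=\Theta^m\mathsf Q$, where $\mathsf Q$ is an operator on $L^2(I)$. For $\nu>0$, consider the norm
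$$
\|u\|_\nu^2:=\int_0^1e^{-2\nu t}|u|^2\dd t=e^{-2\nu}\|u\|_{L^2(0,1)}^2+2\nu\int_0^1e^{-2\nu t}\|u\|_{L^2(0,t)}^2\dd t .
$$
Causality and the second expression give $\|\mathsf Q\|_\nu\le\|\mathsf Q\|$. Young's convolution inequality gives $\|\Theta\|_\nu\le1/\nu$. With $\nu:=(1+2|\kappa|\,\|\mathsf Q\|)^{1/m}$ we get $\|\kappa\Gamma\K\|_\nu\le\frac12$, and so $\|(1-\kappa\Gamma\K)^{-1}\|\le2e^\nu$ on $L^2(I)$. Hence
$$
|\Phi(\kappa)|\le C\exp\big(C|\kappa|^{1/m}\big),\qquad 1/m\le1/3 .
$$
Apply the Phragm\'en--Lindel\"of principle \cite[\S5.61]{Titchmarsh} in the plane slit along $[0,\infty)$. It shows that an entire function of order less than $\frac12$ which is bounded on $[0,\infty)$ is bounded everywhere, hence constant. It remains to choose $\b\chi$ with $\Phi'(0)\ne0$.

\smallskip
\emph{The derivative at zero.} By \eqref{CF}, the two off-diagonal corners of $(1-\T)^{-1}$ are
$$
R_{0n}=R_0R_1\cdots R_n,\qquad R_{n0}=R_n\beta_n\cdots R_1\beta_1R_0 .
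$$
We have $\W(1-\A)\Pi=0$, and so $\e^T\A\Pi=\e^T\Pi$. Also $\b r_0=\big((1-\A)\mathsf G-1\big)\e\,\delta_0$. Using \eqref{MatRec} and \eqref{Galerkin}, we find
$$
\e^T\A\Pi=R_{0n}\b w_{n+1}^H,\qquad\b r_0=-\widehat{\b v}_{n+1}R_{n0}\,\delta_0 .
$$
Introduce the row and the column
$$
\mathsf F_1:=\Theta R_{0n}\b w_{n+1}^H\A^{n-1},\qquad\mathsf F_2:=\Theta\A^{n-1}\widehat{\b v}_{n+1}R_{n0}.
$$
By the proof of Theorem~\ref{Positive}, both raise the Sobolev index by $2n+1$, with symbols $(\b w_{n+1}^\circ)^H\At^{n-1}$ and $\gamma^{-1}\At^{n-1}\widehat{\b v}^\circ_{n+1}$ respectively. By Remark~\ref{Smooth}, $\mathsf F_i=\tilde{\mathsf F}_i(t',t)\Theta$ with $\tilde{\mathsf F}_i$ real analytic. Since $\b x_0=-\mathsf F_2\delta_0$, formula \eqref{Phi} yields
\begin{equation}\label{Derivative}
\Phi'(0)=(\mathsf F_1\K\b x_0)(1)=\ii^m\int_0^1\gamma(t)\,\big(\tilde{\mathsf F}_1(1,t)\b\chi(t)\big)\big(\b\chi(t)^H\tilde{\mathsf F}_2(t,0)\big)\dd t .
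\end{equation}

The identities \eqref{Orth} for the ordinary process give
$$
(\b w_{n+1}^\circ)^H\At^{n+1}\e=\beta_{n+1}^\circ/\gamma,\qquad\e^T\At^{n+1}\widehat{\b v}_{n+1}^\circ=\beta_{n+1}^\circ .
$$
By \eqref{Generic}, neither symbol vanishes at $t=0$ or at $t=1$. By \eqref{Leading}, the analytic functions $\tilde{\mathsf F}_1(1,\cdot)$ and $\tilde{\mathsf F}_2(\cdot,0)$ are therefore not identically zero. So both are nonzero at some $t_0\in(0,1)$.

By \eqref{Orth}, $\mathsf F_1\e=0$ and $\e^T\mathsf F_2=0$. Hence there is a vector $\b\chi_0$ orthogonal to $\e$ for which $\tilde{\mathsf F}_1(1,t_0)\b\chi_0$ and $\b\chi_0^H\tilde{\mathsf F}_2(t_0,0)$ are both nonzero. Take $\b\chi:=\psi\b\chi_0$, with $\psi$ a real bump function supported close enough to $t_0$. Then \eqref{Derivative} is nonzero, and the proof is complete. \qed

\begin{remark}
The theorem also constrains discretizations of the algorithm, such as the one in \cite{CPRV}. Consider any scheme whose output converges to $\tilde u_n(1,0)$ under mesh refinement, for each smooth $n$-admissible input. If $n\ge2$ and $N\ge n+2$, its outputs cannot be bounded uniformly in the mesh on any $C^{n-1/2}$-neighborhood of such an input, even in exact arithmetic. Otherwise the limit $\tilde u_n(1,0)$ would be bounded there too.
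\end{remark}

\section{Conclusion}
When the ordinary Lanczos process does not break down, the smoothness assumed in \cite{GP20,GP21} can be lowered to $H^{n-1/2}$ for $n\ge2$ inversions. For $N\ge n+2$ it can be lowered no further. No error bound for the approximation can be locally uniform in $C^{n-1/2}$, and at size $n+2$ the $n$th $\ast$-inverse may fail to exist just below this regularity. In particular, no finite order of differentiability guarantees that the algorithm runs to completion in all dimensions. Two endpoint questions remain open here: the case $s=\frac12$ for a single inversion, and whether $\beta_n$ can fail to be injective for an $n$-admissible matrix in $C^{n-1/2}$ itself.

\end{document}
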